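# Trimmed Sparse Power Factorization: One peaky factor suffices for subexponential measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sparse vectors can be recovered efficiently from few bilinear measurements if both have large entries and the lifted measurement operator is Gaussian. Geppert, Krahmer, and Stöger quantified the resulting trade-off between peakiness and sample complexity. We extend their guarantee to all operators built from independent, isotropic, subexponential matrices. This class includes rank-one measurements, for which the restricted isometry property fails. At the same time we remove the assumption on one of the two vectors, lower the number of measurements, and admit stronger noise as well as gross outliers. The guarantee remains uniform in the signal and the noise. It extends to arbitrary rank, with a number of measurements that does not depend on the condition number.

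## 1 Introduction

In blind deconvolution and self-calibration, the data depend linearly on each of two unknown vectors $u$ and $v$. They are therefore linear measurements of the rank-one matrix $uv^*$. If $u$ has $s_1$ and $v$ has $s_2$ non-zero entries, one would like to reconstruct this matrix from roughly $s_1+s_2$ measurements. Combining the usual convex penalties for sparsity and rank does not achieve this [15]. No efficient method is known to achieve it for all sparse signals and unstructured measurements, see [6, 7].

The situation improves when the signals have some large entries. Lee, Wu, and Bresler [12] proved that their *Sparse Power Factorization* (SPF) succeeds at a near-optimal rate if each of $u$ and $v$ is dominated by one entry. Geppert, Krahmer, and Stöger [9] allowed smaller peaks, and several peaks in $u$, in exchange for more measurements.

Both analyses rest on the restricted isometry property (RIP) of a dense Gaussian operator. The outlook of [9] asks for a tractable initialization for rank-one measurements, where this property is lost. It also asks for a better dependence on the noise.

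In this paper we strengthen the main theorem of [9] in four ways.

1. The measurement matrices may follow any isotropic subexponential distribution. This covers blind deconvolution with two Gaussian dictionaries, without a spectral flatness assumption and without additional logarithms.
2. Only one factor has to be peaky. If $k$ entries of $u$ carry a fraction $\xi$ of its norm, then $\xi^{-2}(s_1+ks_2)$ measurements suffice, up to the usual logarithm.
3. The adversarial noise level may be as large as $\xi/20$, independently of $k$. In addition, a fraction of the measurements may be corrupted arbitrarily. Random noise may have any strength.
4. The result extends to matrices of any rank.

To our knowledge, the last three points are new as uniform guarantees even for Gaussian operators.

Our method deletes the largest entries of the residual before it applies the adjoint operator. We show that this restores the estimates which the RIP would provide, with the same dependence on the number of measurements as in the Gaussian case.

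Section 2 describes the algorithms and Section 3 discusses earlier work. Our results are stated in Section 4 and proved in Section 5.

### Notation

We write $[n]=\{1,\dots,n\}$. For a vector $x$, the symbols $\|x\|$ and $\|x\|_0$ denote its Euclidean norm and the number of its non-zero entries. The coordinate projection onto a set $J$ is $\Pi_J$, and
$$\|x\|_{[k]}=\max_{|J|\le k}\|\Pi_Jx\|.$$
Matrices carry the inner product $\langle X,Y\rangle=\operatorname{trace}(Y^*X)$ and the norm $\|\cdot\|_F$. The orthogonal projector onto the range of $X$ is $P[X]$. The smallest non-zero singular value of $X$ is $\sigma_{\min}(X)$.

The map $H_s$ keeps the $s$ entries of a vector that are largest in modulus and sets the others to zero. Likewise, $H_s^{\rm row}$ and $H_s^{\rm col}$ keep the $s$ rows or columns of largest norm. Ties are broken arbitrarily. Throughout, $1\le s_i\le n_i$ and
$$L=\log\Big(e\max\Big\{\frac{n_1}{s_1},\frac{n_2}{s_2}\Big\}\Big).$$

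## 2 Trimmed Sparse Power Factorization: Algorithm and Initialization

### 2.1 Problem formulation

Let $X\in\mathbb C^{n_1\times n_2}$ have rank at most $r$, at most $s_1$ non-zero rows, and at most $s_2$ non-zero columns. The case of main interest is $X=uv^*$. We observe
$$b=\mathcal A(X)+z+o\in\mathbb C^m,\qquad \mathcal A(X)_\ell=m^{-1/2}\operatorname{trace}(A_\ell^*X).\tag{2.1}$$
Here $z$ is noise and $o$ is a sparse vector of outliers of arbitrary size.

**Definition 2.1.** Let $K\ge1$. The operator $\mathcal A$ is *$K$-subexponential* if $A_1,\dots,A_m$ are independent and, for all $\ell$, all matrices $Z$, and all $q\ge1$,
$$\mathbb E|\operatorname{trace}(A_\ell^*Z)|^2=\|Z\|_F^2,\qquad \big(\mathbb E|\operatorname{trace}(A_\ell^*Z)|^q\big)^{1/q}\le Kq\|Z\|_F.\tag{2.2}$$

The Gaussian operators of [9, 12] are of this type. So are operators built from isotropic log-concave matrices, or from matrices with independent, centered, subexponential entries of unit variance.

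The definition also covers rank-one measurements $A_\ell=a_\ell c_\ell^*$. Suppose that $a_\ell$ and $c_\ell$ are independent and isotropic, and that their marginals in unit directions have $L^q$-norm at most $\kappa\sqrt q$. For $q\ge2$, conditioning on $c_\ell$ and using the triangle inequality in $L^{q/2}$ gives
$$\|a_\ell^*Zc_\ell\|_{L^q}\le\kappa\sqrt q\,\big\|\,\|Zc_\ell\|\,\big\|_{L^q}\le\kappa^2q\|Z\|_F .$$
For independent complex Gaussian matrices $\Phi$ and $\Psi$, the Fourier transform of the circular convolution $\Phi u*\Psi\bar v$ has this form.

In the last example the RIP fails unless $m\gtrsim s_1s_2$. To see this, let $u$ and $v$ be the normalized restrictions of $a_1$ and $c_1$ to fixed supports. Then the first measurement alone gives $\|\mathcal A(uv^*)\|^2\gtrsim s_1s_2/m$ with high probability.

### 2.2 Trimmed Sparse Power Factorization

For an integer $1\le p\le m/3$, let $T_p(w)=w-H_{3p}(w)$. Thus $T_p$ deletes the $3p$ largest entries. Given an estimate $Z$ of $X$, we form the proxy
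$$M_p(Z)=Z+\mathcal A^*T_p\big(b-\mathcal A(Z)\big).$$
Like SPF, the following method alternates between the two factors. Each update is one step of the truncated power method [21], applied to the current proxy.

**Algorithm 2.2.** *Input:* $\mathcal A,b,s_1,s_2,p$, a matrix $X_0$, and an orthogonal projector $Q_0$ on $\mathbb C^{n_2}$. For $t=0,1,2,\dots$:

1. $M\leftarrow M_p(X_t)$.
2. $P\leftarrow P[H^{\rm row}_{s_1}(MQ_t)]$.
3. $X_{t+1}\leftarrow H^{\rm col}_{s_2}(PM)$ and $Q_{t+1}\leftarrow P[X_{t+1}^*]$.

If $Q_t=v_tv_t^*$, then Steps 2 and 3 compute $u_{t+1}\propto H_{s_1}(Mv_t)$ and $v_{t+1}\propto H_{s_2}(M^*u_{t+1})$.

### 2.3 Initialization

Every row of $uv^*$ is a multiple of $v^*$. In the rank-one case we therefore treat each thresholded row of the proxy as a candidate for $v$ and select the best one. This requires no knowledge of the number or the size of the peaks.

**Algorithm 2.3 (rank one).** *Input:* $\mathcal A,b,s_1,s_2,p$.

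1. For every power of two $p'\le m/3$ and every $i\in[n_1]$, compute $H_{s_2}(M_{p'}(0)^*e_i)$. Normalize those vectors that are non-zero.
2. Among these candidates, let $v_0$ maximize $y\mapsto\|M_p(0)y\|_{[s_1]}$.
3. Return $X_0=0$ and $Q_0=v_0v_0^*$.

For higher rank, one row does not determine the row space, and all of the largest rows may be parallel. We look instead for a subspace and a column support that fit *every* set of $k$ thresholded rows.

**Algorithm 2.4 (rank $r$).** *Input:* $\mathcal A,b,s_1,s_2,r,k,p'$, and a number of rounds $N\ge1$. Put $Z_0=0$. For $j=0,\dots,N-1$:

1. Let $M=M_{p'}(Z_j)$. Obtain $Y$ by applying $H_{s_2}$ to each row of $M$.
2. For Hermitian $W$ with $0\preceq W\preceq I$, put
$$\varphi(W)=\max_{|J|\le k}\operatorname{trace}\big(\Pi_JY(I-W)Y^*\big).$$
Let $W_1$ minimize $\varphi$ subject to $\operatorname{trace}W\le r$. Let $W_2$ minimize $\varphi$ over diagonal $W$ with $\operatorname{trace}W\le s_2$.
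3. For $i=1,2$, let $S_i$ be the spectral projector of $W_i$ for the eigenvalues in $[1/2,1]$.
4. Put $Q=P[S_2S_1]$ and $Z_{j+1}=H_{s_1}^{\rm row}(MQ)$.

Return $X_0=Z_N$ and the last $Q$ as $Q_0$.

The function $\varphi$ is the sum of the $k$ largest of $n_1$ non-negative affine functions. Hence Step 2 consists of a semidefinite program and a linear program of polynomial size.

## 3 Previous results

Lee, Wu, and Bresler [12] obtain recovery from $m\gtrsim(s_1+s_2)L$ Gaussian measurements when both $\|u\|_\infty/\|u\|$ and $\|v\|_\infty/\|v\|$ exceed a fixed large constant. They also treat higher rank, under analogous assumptions and with a dependence on the condition number. The closest result to ours is the following.

**Theorem 3.1** ([9, Theorem 4.1]). *Let $\mathcal A$ be Gaussian, $k\in[n_1]$, and $\xi,\mu\in(0,1)$. Assume that*
$$m\ge C\max\Big\{\frac1{\xi^4\mu^4},\frac k{\xi^2}\Big\}(s_1+s_2)L.$$
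*Then, with high probability, the following holds for all $s_1$-sparse $u$ with $\|u\|_{[k]}\ge\xi\|u\|$ and all $s_2$-sparse $v$ with $\|v\|_\infty\ge\mu\|v\|$. If $o=0$ and*
$$\tilde\nu:=\|z\|/\|\mathcal A(uv^*)\|\le c\min\{\xi^2\mu^2,\xi/\sqrt k\},$$
*then SPF with thresholding initialization converges linearly up to a relative error of $8.3\tilde\nu$.*

The failure probability is given in [9] as $\exp(-cm)$. It comes from an RIP with constant $\delta\lesssim\xi$, for which the exponent is of order $\delta^2m$. We make this dependence explicit below.

For convolutions with Gaussian dictionaries, Lee, Li, Junge, and Bresler [11] analyze a variant of SPF. They assume that both vectors are heavily peaked and spectrally flat. Their algorithm also uses exact projections onto the vectors that are both sparse and spectrally flat, which they replace by an approximation in practice. They allow subsampling in time, which we do not.

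Without sparsity, rank-one measurements can be handled by an $\ell_1$-version of the RIP [4, 8]. The paper [4] also allows outliers.

Peakiness has been studied in related models with a signal that is fixed in advance. In sparse phase retrieval, the dependence $s/\|x\|_\infty^2$ for an $s$-sparse unit vector $x$ appears in [2, 18]. Xu, Wang, and Eldar [19, 20] give bounds for sparse principal component and canonical correlation analysis in terms of the whole energy profile. They observe that one concentrated factor can compensate for a flat one. For some profiles their sample sizes are smaller than ours. Their bounds are not uniform in the signal and do not cover adversarial errors.

Several of our tools come from earlier work.

- Reading a starting vector from one column of a proxy appears in [2, 18]. A restarted truncated power method is analyzed in [10].
- Discarding large residuals is a familiar device [1, 5]. Trimming is used in [16] for hard thresholding with tensor-structured measurements.
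- Uniform bounds for truncated empirical means are central to [13, 14].
- The relaxation of projectors in Algorithm 2.4 is the Fantope relaxation, see [17].
- The covering of low-rank matrices follows [3].

## 4 Main Result

For $X=uv^*\neq0$ we measure the noise by $\nu=\|z\|/\|uv^*\|_F$. For Gaussian operators, the RIP shows that $\nu$ and $\tilde\nu$ agree up to a factor close to one.

**Theorem 4.1.** *For every $K\ge1$ there are constants $C_1,C_2,\gamma>0$ with the following property. Let $\mathcal A$ be $K$-subexponential, let $k\in[s_1]$ and $0<\xi\le1$, and assume that*
$$m\ge C_1\,\frac{s_1+ks_2}{\xi^2}\,L.\tag{4.1}$$
*Then, with probability at least $1-\exp(-C_2\xi^2m)$, the following holds simultaneously for all non-zero $s_1$-sparse $u$ with $\|u\|_{[k]}\ge\xi\|u\|$, all non-zero $s_2$-sparse $v$, and all $z,o$ with*
$$\nu\le\frac{\xi}{20},\qquad \|o\|_0\le\frac{\gamma\,\xi\,m}{\log^2(e/\xi)}.\tag{4.2}$$
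*With $p=\lceil\gamma m\rceil$, the iterates of Algorithm 2.2, initialized by Algorithm 2.3, satisfy*
$$\frac{\|X_t-uv^*\|_F}{\|uv^*\|_F}\le2^{-t}+4\nu\qquad\text{for all }t\ge0.$$

For $z=0$ the iterates converge to $uv^*$ despite the outliers. Replacing $(A_\ell,b)$ by $(A_\ell^*,\bar b)$ exchanges the roles of $u$ and $v$, so either factor may be the peaky one.

Up to constants, the hypotheses of Theorem 3.1 imply those of Theorem 4.1. The following cases show the size of the gain. We omit the factor $L$. In each case the earlier bound concerns Gaussian operators, while ours holds for every subexponential operator.

- **Two peaky signals.** For $k=1$ and $\xi=\mu$, the oversampling factor falls from $\mu^{-8}$ to $\mu^{-2}$. The admissible noise level rises from order $\mu^4$ to order $\mu$.
- **One peaky signal.** Let $s_1=s_2=s$, let $u$ have a peak of constant size, and let the non-zero entries of $v$ have equal modulus. Theorem 3.1 requires order $s^3$ measurements, and Theorem 4.1 requires order $s$.
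- **Several large entries.** Up to $s_1/s_2$ large entries cost no more than a single one. For example, let $s_2=k=\sqrt{s_1}$ and let $\xi$ be constant. Then order $s_1$ measurements suffice, although neither normalized factor needs to have an entry larger than $s_1^{-1/4}$.
- **Arbitrary sparse signals.** The choice $k=s_1$, $\xi=1$ gives order $s_1s_2$, compared with $\max\{s_1,s_2^2\}(s_1+s_2)$ from Theorem 3.1. This matches the Gaussian bound in [12, Proposition III.2].

**Remark 4.2.** The noise condition cannot be improved in order without solving the problem for signals that have no peaks. Let $u_0$ be an $(s_1-1)$-sparse unit vector, let $i$ lie outside its support, and let $\|v\|=1$. Put
$$u=\sqrt{1-\xi^2}\,u_0+\xi e_i,\qquad z=-\xi\mathcal A(e_iv^*).$$
For a Gaussian operator satisfying the RIP, we have $\nu\le2\xi$ and $b=\sqrt{1-\xi^2}\,\mathcal A(u_0v^*)$. An error bound $O(\nu)$ at this noise level would approximate every $u_0v^*$ within $O(\xi)$. Taking $k=1$ and a small constant $\xi$, one would obtain a good starting point for all sparse signals from $O((s_1+s_2)L)$ measurements.

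For higher rank, we call $X$ *$(k,\xi)$-peaky* if there is a set $J$ with $|J|\le k$ such that
$$\|\Pi_JXy\|\ge\xi\|Xy\|\qquad\text{for all }y\in\mathbb C^{n_2}.\tag{4.3}$$
For $X=uv^*$ this is the condition $\|u\|_{[k]}\ge\xi\|u\|$.

**Theorem 4.3.** *In the setting of Theorem 4.1, replace (4.1) by*
$$m\ge C_1\xi^{-2}\big(r(s_1+s_2)+(s_1+ks_2)L\big),$$
*and put $p'=\lceil\gamma\xi m/\log^2(e/\xi)\rceil$. With probability at least $1-\exp(-C_2\xi^2m)$, the following holds for all non-zero $(k,\xi)$-peaky $X$ as in Section 2.1, all $z$, and all $o$ as in (4.2). Algorithm 2.4 satisfies*
$$\|Z_N-X\|_F\le2^{-N}\|X\|_F+13\|z\|/\xi .$$
*If moreover $\|z\|\le\xi\sigma_{\min}(X)/60$ and $2^N\ge4\|X\|_F/\sigma_{\min}(X)$, then Algorithm 2.2 with this initialization and $p=\lceil\gamma m\rceil$ satisfies*
$$\|X_t-X\|_F\le2^{-t}\sigma_{\min}(X)+4\|z\|\qquad\text{for all }t\ge0.$$

For $k=O(r)$ and constant $\xi$, the number of measurements matches the number of degrees of freedom up to a factor $O(L)$, whatever the condition number.

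Finally, random noise may be much stronger than the signal, and its effect vanishes as $m$ grows.

**Theorem 4.4.** *For every $K\geq 1$ there are $C_3,C_4,C_5>0$ with the following property. Let $\mathcal A,k,\xi$ be as in Theorem 4.1, let $\sigma\ge0$, and let*
$$b=\mathcal A(uv^*)+\sigma\|uv^*\|_F\,g/\sqrt m .$$
*Here $g$ is independent of $\mathcal A$ and has independent centered entries with $\mathbb E|g_\ell|^2=1$ and $\|g_\ell\|_{L^q}\le Kq$ for $q\ge1$. Assume that*
$$m\ge C_3(1+\sigma)^2\xi^{-2}(s_1+ks_2)L,$$
*and run Algorithms 2.3 and 2.2 with $p=\lceil C_4(s_1+s_2)L\rceil$. With probability at least $1-2e^{-(s_1+s_2)L}$, for all $u,v$ as in Theorem 4.1 and all $t\ge0$,*
$$\frac{\|X_t-uv^*\|_F}{\|uv^*\|_F}\le2^{-t}+C_5\,\sigma\sqrt{\frac{(s_1+s_2)L}{m}} .$$

## 5 Proofs

### 5.1 Technical tools

We begin with the notion of size that governs our estimates.

**Definition 5.1.** A subset $\mathcal S$ of the unit ball of a finite-dimensional complex Hilbert space has *complexity at most $D$* if there is a set $\mathcal N\subset\mathcal S$ with
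$$|\mathcal N|\le e^D,\qquad \mathcal S\subset\mathcal N+\tfrac14\mathcal S+\tfrac14\mathcal S.$$
We write $\|W\|_{\mathcal S}=\sup_{Y\in\mathcal S}|\langle W,Y\rangle|$.

We use two subsets of the Frobenius unit ball.

- The set $\mathcal R$ consists of the matrices of rank at most $3r$ with at most $3s_1$ non-zero rows and at most $3s_2$ non-zero columns.
- The set $\mathcal H$ consists of the matrices with at most $k$ non-zero rows, each of which is $2s_2$-sparse. The supports of these rows may differ.

By duality,
$$\|W\|_{\mathcal H}^2=\max_{|J|\le k}\sum_{i\in J}\|W^*e_i\|_{[2s_2]}^2.\tag{5.1}$$

**Lemma 5.2.** *Let $k\le s_1$. For an absolute constant $C$, the set $\mathcal R$ has complexity at most $C(r+L)(s_1+s_2)$, and $\mathcal R\cup\mathcal H$ has complexity at most $C\big(r(s_1+s_2)+(s_1+ks_2)L\big)$.*

*Proof.* The unit ball of any norm on $\mathbb C^d$ contains a $\frac14$-net with at most $9^{2d}$ points. For an integer $j\geq1$, the set $[n_i]$ has at most $e^{js_iL}$ subsets of size at most $js_i$.

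Fix the row and column supports of a matrix in $\mathcal R$. On these supports, it can be written as $UV^*$, where $U$ and $V$ have $3r$ columns, $\|U\|_F\le1$, and $V$ has spectral norm at most one. Conversely, every such product lies in $\mathcal R$. Take $\frac14$-nets for $U$ and $V$ in these two norms. For the nearest net points $U_0,V_0$,
$$UV^*=U_0V_0^*+(U-U_0)V^*+U_0(V-V_0)^*,$$
and the last two terms lie in $\frac14\mathcal R$. Counting supports and net points gives the first claim.

The set $\mathcal H$ is a union of at most $e^{(s_1+2ks_2)L}$ Euclidean unit balls of dimension at most $2ks_2$. Adding a $\frac14$-net of each ball gives the second claim. ∎

The next two statements concern independent random linear functionals $f_1,\dots,f_m$ on a finite-dimensional complex Hilbert space. We assume that
$$\mathbb E|f_\ell(Z)|^2=\|Z\|^2,\qquad\|f_\ell(Z)\|_{L^q}\le Kq\|Z\|\quad(q\ge1),$$
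and write $\mathcal A(Z)_\ell=f_\ell(Z)/\sqrt m$. Let $\mathcal S$ have complexity at most $D$, and let $p$ be an integer with $1\le D\le p\le m/3$. Put
$$\tau=20eK\log(em/p),\qquad \tilde f_\ell(Z)=f_\ell(Z)\,\mathbf 1\{|f_\ell(Z)|\le\tau\}.$$

**Lemma 5.3.** *There is an absolute constant $C\ge1$ such that, with probability at least $1-e^{-D}$, all $Z,Y\in\mathcal S$ satisfy*
$$\max_{|I|\le p}\sum_{\ell\in I}|f_\ell(Z)|\le p\tau\tag{5.2}$$
*and*
$$\Big|\frac1m\sum_{\ell=1}^m\tilde f_\ell(Z)\overline{\tilde f_\ell(Y)}-\langle Z,Y\rangle\Big|\le\delta':=C\Big(K^2\sqrt{\frac Dm}+\frac{p\tau^2}m\Big).\tag{5.3}$$

The proof is given in Appendix A. The truncation level $\tau$ does not multiply the term $\sqrt{D/m}$, which is why (4.1) contains no factor $\log(1/\xi)$.

We now derive our replacement for the RIP. Choose an absolute constant $C_0$ such that
$$\delta(D,p):=C_0K^2\Big(\sqrt{\frac Dm}+\frac pm\log^2\frac{em}p\Big)\ge64\,\delta'.$$

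**Proposition 5.4.** *On the event of Lemma 5.3, the following holds with $\delta=\delta(D,p)$. Let $E=\lambda_1Z_1+\lambda_2Z_2$ with $Z_1,Z_2\in\mathcal S$ and $\lambda_1,\lambda_2\ge0$. Then, for all $z$ and all $o$ with $\|o\|_0\le p$,*
$$\big\|\mathcal A^*T_p(\mathcal A(E)+z+o)-E\big\|_{\mathcal S}\le\delta(\lambda_1+\lambda_2)+(1+\sqrt\delta)\|z\|.$$

*Proof.* Put $\lambda=\lambda_1+\lambda_2$ and $w=\sqrt m\,T_p(\mathcal A(E)+z+o)$. By (5.2) and the triangle inequality, fewer than $p$ indices satisfy $|f_\ell(E)|>\lambda\tau$. Fewer than $p$ indices satisfy $|z_\ell|>\|z\|/\sqrt p$, and at most $p$ satisfy $o_\ell\ne0$. Since $T_p$ deletes the $3p$ largest entries,
$$\|w\|_\infty\le\lambda\tau+\sqrt{m/p}\,\|z\|.\tag{5.4}$$

Fix $Y\in\mathcal S$. Let $B$ consist of the deleted indices, the support of $o$, and the indices at which one of $|f_\ell(Z_1)|$, $|f_\ell(Z_2)|$, $|f_\ell(Y)|$ exceeds $\tau$. Then $|B|\le7p$, and (5.2) gives $\sum_{\ell\in B}|f_\ell(Y)|\le7p\tau$.

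Put $h_\ell=\lambda_1\tilde f_\ell(Z_1)+\lambda_2\tilde f_\ell(Z_2)$, so that $|h_\ell|\le\lambda\tau$. Outside $B$ we have $w_\ell=h_\ell+\sqrt m\,z_\ell$ and $f_\ell(Y)=\tilde f_\ell(Y)$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\frac1m\Big|\sum_\ell w_\ell\overline{f_\ell(Y)}-\sum_\ell h_\ell\overline{\tilde f_\ell(Y)}\Big|
&\le\|z\|\Big(\frac1m\sum_\ell|\tilde f_\ell(Y)|^2\Big)^{1/2}+\frac{7p\tau}m\|w\|_\infty+\frac{7p\lambda\tau^2}m\\
&\le\sqrt{1+\delta'}\,\|z\|+7\sqrt{\delta'}\,\|z\|+14\lambda\delta'.
\end{aligned}
$$
The second line uses (5.3), (5.4), and $p\tau^2/m\le\delta'$.

By (5.3), the average of $h_\ell\overline{\tilde f_\ell(Y)}$ is within $\lambda\delta'$ of $\langle E,Y\rangle$. The average of $w_\ell\overline{f_\ell(Y)}$ equals $\langle\mathcal A^*T_p(\mathcal A(E)+z+o),Y\rangle$. The total error is therefore at most $15\lambda\delta'+(1+8\sqrt{\delta'})\|z\|$. ∎

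We also need a standard property of hard thresholding. It applies to columns by transposition, and to vectors as a special case.

**Lemma 5.5.** *If $G$ has at most $s$ non-zero rows, then*
$$\|H_s^{\rm row}(G+W)-G\|_F\le2\max_{|J|\le2s}\|\Pi_JW\|_F.$$

*Proof.* Let $J$ consist of the selected rows and the non-zero rows of $G$. The matrix $H_s^{\rm row}(G+W)$ is a best approximation of $\Pi_J(G+W)$ with at most $s$ non-zero rows. Its distance to $\Pi_J(G+W)$ is thus at most that of $G$, which is $\|\Pi_JW\|_F$. The triangle inequality gives the claim. ∎

### 5.2 Proof of our main result

We first prove deterministic statements about the iteration and the initialization. We then verify their hypotheses with Proposition 5.4.

Call a matrix $Z$ *admissible* if it has rank at most $2r$, at most $s_1$ non-zero rows, and at most $2s_2$ non-zero columns. In that case $X-Z\in\|X-Z\|_F\,\mathcal R$.

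Call an orthogonal projector $Q$ on $\mathbb C^{n_2}$ *admissible* if it has rank at most $2r$ and at most $2s_2$ non-zero columns. For such a $Q$ and $|J|\le2s_1$, the matrix $Y=\Pi_J(M-X)Q$ lies in $\|Y\|_F\,\mathcal R$ and satisfies $\langle M-X,Y\rangle=\|Y\|_F^2$. Hence $\|Y\|_F\le\|M-X\|_{\mathcal R}$. Lemma 5.5 now gives, for every $M$,
$$\|H_{s_1}^{\rm row}(MQ)-XQ\|_F\le2\|M-X\|_{\mathcal R}.\tag{5.5}$$

Call $Q$ *aligned* if $\|Qy\|\ge\frac34\|y\|$ for all $y$ in the range of $X^*$. We have the implication
$$ZQ=Z\ \text{ and }\ \|Z-X\|_F\le\tfrac12\sigma_{\min}(X)\quad\Longrightarrow\quad Q\text{ is aligned}.\tag{5.6}$$
Indeed, write $y=X^*w$ with $\|w\|\le\|y\|/\sigma_{\min}(X)$. Then $(I-Q)y=(I-Q)(X-Z)^*w$ has norm at most $\|y\|/2$.

**Proposition 5.6.** *Let $0\le\zeta\le\sigma_{\min}(X)/10$. Assume that every admissible $Z$ satisfies*
$$\|M_p(Z)-X\|_{\mathcal R}\le10^{-3}\|Z-X\|_F+\zeta.\tag{5.7}$$
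*Let $X_0$ be admissible with $\|X_0-X\|_F\le\sigma_{\min}(X)$, and let $Q_0$ be admissible and aligned. Then the iterates of Algorithm 2.2 satisfy*
$$\|X_t-X\|_F\le2^{-t}\sigma_{\min}(X)+3.4\,\zeta.$$

*Proof.* Suppose that $X_t$ and $Q_t$ satisfy the conditions imposed on $X_0$ and $Q_0$. Let $M$ and $P$ be as in the algorithm, and put $\eta=\|M-X\|_{\mathcal R}$.

Since $I-P$ annihilates $H_{s_1}^{\rm row}(MQ_t)$, inequality (5.5) gives $\|(I-P)XQ_t\|_F\le2\eta$. The columns of $X^*(I-P)$ lie in the range of $X^*$. As $Q_t$ is aligned, it follows that
$$\|(I-P)X\|_F\le\tfrac83\eta.$$

The projector $P$ has rank at most $2r$ and at most $s_1$ non-zero rows. The argument for (5.5), applied to columns, therefore gives $\|X_{t+1}-PX\|_F\le2\eta$. Because $PX_{t+1}=X_{t+1}$, the two errors are orthogonal. Hence
$$\|X_{t+1}-X\|_F\le\tfrac{10}3\eta\le\tfrac1{300}\|X_t-X\|_F+\tfrac{10}3\zeta.\tag{5.8}$$

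The right-hand side is at most $\sigma_{\min}(X)/2$, so $Q_{t+1}$ is aligned by (5.6). Both $X_{t+1}$ and $Q_{t+1}$ are admissible by construction. By induction, (5.8) holds for all $t$. Summing the geometric series finishes the proof. ∎

**Lemma 5.7.** *Let $X=uv^*$ with unit vectors $u,v$ and $\|u\|_{[k]}\ge\xi$. Assume that $\|M_p(0)-X\|_{\mathcal R}\le0.06$. Assume also that $\|M_{p'}(0)-X\|_{\mathcal H}\le0.06\,\xi$ for some power of two $p'\le m/3$. Then Algorithm 2.3 returns an $s_2$-sparse unit vector $v_0$ with $|v^*v_0|\ge0.87$.*

*Proof.* Put $W=M_{p'}(0)-X$. Choose $J\subset\operatorname{supp}u$ with $|J|\le k$ and $\|\Pi_Ju\|\ge\xi$. By (5.1),
$$\sum_{i\in J}\|W^*e_i\|_{[2s_2]}^2\le0.06^2\sum_{i\in J}|u_i|^2.$$
So some $i\in J$ satisfies $\|W^*e_i\|_{[2s_2]}\le0.06|u_i|$. Since $X^*e_i=\bar u_iv$, Lemma 5.5 yields
$$\|H_{s_2}(M_{p'}(0)^*e_i)-\bar u_iv\|\le0.12|u_i|.$$
The thresholded vector is thus non-zero, and the sine of its angle with $v$ is at most $0.12$. Hence one candidate $y$ satisfies $|v^*y|\ge0.99$.

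Every $s_2$-sparse unit vector $y$ satisfies
$$\|Xy\|_{[s_1]}=|v^*y|,\qquad \|(M_p(0)-X)y\|_{[s_1]}\le0.06.$$
The score of each candidate is therefore within $0.06$ of $|v^*y|$. The maximizer satisfies $|v^*v_0|\ge0.99-0.12$. ∎

It remains to choose the parameters. Fix $\gamma=\gamma(K)\in(0,1/6]$ so small that
$$4C_0K^2\big(\sqrt\gamma+18\gamma\log^2(e/\gamma)\big)\le10^{-3}.$$
For $0<\varepsilon\le1$, put
$$D_\varepsilon=\tfrac12\gamma\varepsilon^2m,\qquad\theta_\varepsilon=\frac{\gamma\varepsilon}{\log^2(e/\varepsilon)}.$$
We have $\varepsilon\log^2(e/\varepsilon)\le2$ and $\log(e/\theta_\varepsilon)\le3\log(e/\gamma)\log(e/\varepsilon)$. Consequently,
$$D\le D_\varepsilon,\quad\theta_\varepsilon m\le p\le2\theta_\varepsilon m\quad\Longrightarrow\quad D\le p\le m/3,\quad\delta(D,p)\le10^{-3}\varepsilon.\tag{5.9}$$
Because of the factor $4$ in the choice of $\gamma$, this remains true if $K$ is replaced by $2K$.

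*Proof of Theorem 4.1.* Let $r=1$, $\mathcal S=\mathcal R\cup\mathcal H$, and $D=D_\xi$. If $C_1$ is large enough, then $D\ge2$, and $\mathcal S$ has complexity at most $D$ by Lemma 5.2. Choose a power of two $p'\in[\theta_\xi m,2\theta_\xi m]$.

We apply Proposition 5.4 twice. For $(D,p')$ we use (5.9) with $\varepsilon=\xi$. For $(D,p)$, where $p=\lceil\gamma m\rceil$, we use it with $\varepsilon=1$. The total failure probability is at most
$$2e^{-D}\le\exp(-\gamma\xi^2m/4),$$
and the two events depend only on $\mathcal A$. By (4.2), we have $\|o\|_0\le\theta_\xi m\le\min\{p,p'\}$. Taking $E=X-Z$, we obtain for every admissible $Z$
$$\|M_{p'}(Z)-X\|_{\mathcal S}\le10^{-3}\xi\|Z-X\|_F+1.04\|z\|,\tag{5.10}$$
$$\|M_p(Z)-X\|_{\mathcal S}\le10^{-3}\|Z-X\|_F+1.04\|z\|.\tag{5.11}$$

By homogeneity we may assume that $\|u\|=\|v\|=1$. Then $\sigma_{\min}(X)=1$ and $\|z\|=\nu\le\xi/20$. For $Z=0$, the right-hand sides of (5.10) and (5.11) are at most $0.06\,\xi$ and $0.06$, respectively. By Lemma 5.7, the projector $Q_0=v_0v_0^*$ is admissible and aligned.

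Finally, (5.11) gives (5.7) with $\zeta=1.04\,\nu\le0.1$. Proposition 5.6 with $X_0=0$ yields $\|X_t-X\|_F\le2^{-t}+4\nu$. ∎

### 5.3 Higher rank and random noise

The next lemma shows that one round of Algorithm 2.4 recovers a peaky matrix approximately from any good proxy.

**Lemma 5.8.** *Let $X$ be $(k,\xi)$-peaky. Consider one round of Algorithm 2.4, and put $\eta=\|M-X\|_{\mathcal R\cup\mathcal H}$. Then $Q$ and $Z_{j+1}$ are admissible, $Z_{j+1}Q=Z_{j+1}$, and*
$$\|Z_{j+1}-X\|_F\le12\,\eta/\xi.$$

*Proof.* The trace constraints show that $S_1$ has rank at most $2r$ and that $S_2$ is a coordinate projector of rank at most $2s_2$. Hence $Q$ and $Z_{j+1}$ are admissible. The identity $Z_{j+1}Q=Z_{j+1}$ holds because each row of $Z_{j+1}$ is either zero or a row of $MQ$.

Applying Lemma 5.5 to each row and using (5.1), we get
$$\|\Pi_J(Y-X)\|_F\le2\eta\qquad\text{whenever }|J|\le k.\tag{5.12}$$
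The projector $P[X^*]$ is feasible for the first program. The coordinate projector onto the non-zero columns of $X$ is feasible for the second. Each of these projectors $W$ satisfies $X(I-W)=0$, so
$$\varphi(W)=\max_{|J|\le k}\|\Pi_J(Y-X)(I-W)\|_F^2\le4\eta^2.$$
Since $I-S_i\preceq2(I-W_i)$, it follows that $\varphi(S_i)\le2\varphi(W_i)\le8\eta^2$ for $i=1,2$.

Now let $J$ be the set in (4.3). Applying (4.3) to the columns of $I-S_i$ and then using (5.12), we obtain
$$\xi\|X(I-S_i)\|_F\le\|\Pi_JX(I-S_i)\|_F\le\sqrt{\varphi(S_i)}+2\eta\le5\eta.$$
Thus the matrix
$$X-XS_1S_2=X(I-S_2)+X(I-S_1)S_2$$
has Frobenius norm at most $10\eta/\xi$. The definition of $Q$ gives $S_1S_2(I-Q)=0$, and therefore $\|X(I-Q)\|_F\le10\eta/\xi$. Adding (5.5) proves the claim. ∎

*Proof of Theorem 4.3.* By Lemma 5.2, the set $\mathcal S=\mathcal R\cup\mathcal H$ again has complexity at most $D_\xi$ when $C_1$ is large. Also $p'=\lceil\theta_\xi m\rceil\le2\theta_\xi m$. Hence (5.10) and (5.11) hold with the stated probability, by the same argument as before.

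Lemma 5.8 and (5.10) give
$$\|Z_{j+1}-X\|_F\le0.012\,\|Z_j-X\|_F+12.5\,\|z\|/\xi.$$
Summing the geometric series proves the first claim.

Under the additional assumptions,
$$\|Z_N-X\|_F\le\big(\tfrac14+\tfrac{13}{60}\big)\sigma_{\min}(X)\le\tfrac12\sigma_{\min}(X).$$
By (5.6), the projector $Q_0$ is aligned. Proposition 5.6 with $\zeta=1.04\|z\|$ proves the second claim. ∎

*Proof of Theorem 4.4.* We treat the noise as one more coordinate of the signal. On $\mathbb C^{n_1\times n_2}\oplus\mathbb C$, put
$$f_\ell(Z,\alpha)=\operatorname{trace}(A_\ell^*Z)+\alpha g_\ell.$$
These functionals are independent and isotropic, and they satisfy the moment bound with $2K$ in place of $K$.

Let $r=1$. For a set $\mathcal S$ of matrices containing $0$, let $\mathcal S^+=(\mathcal S\times\{0\})\cup\{(0,1)\}$. Adding $(0,1)$ to the net shows that the complexity increases by at most one.

Normalize $\|u\|=\|v\|=1$. The residual $b-\mathcal A(Z)$ is the image of
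$$E=(X-Z,0)+\sigma(0,1)$$
under the extended operator. We apply Proposition 5.4 twice with $z=o=0$, testing against elements of the form $(Y,0)$.

First put $\varepsilon=\xi/(1+\sigma)$. Use the set $(\mathcal R\cup\mathcal H)^+$, the value $D=D_\varepsilon$, and a power of two $p'\in[\theta_\varepsilon m,2\theta_\varepsilon m]$. For large $C_3$, Lemma 5.2 and (5.9) give
$$\|M_{p'}(0)-X\|_{\mathcal H}\le10^{-3}\varepsilon(1+\sigma)=10^{-3}\xi.$$

Next use the set $\mathcal R^+$ with $D=p$. Lemma 5.2 permits this if $C_4$ is large. Since $x\log^2(e/x)\le C\sqrt x$ on $(0,1]$, the resulting constant satisfies $\delta\le CK^2\sqrt{p/m}$. If $C_3$ is large compared with $K^4C_4$, then $p\le m/3$ and $\delta(1+\sigma)\le10^{-3}$. Hence (5.7) holds with $\zeta=\delta\sigma\le10^{-3}$.

Each of the two events fails with probability at most $e^{-(s_1+s_2)L}$. On their intersection, Lemma 5.7 and Proposition 5.6 give $\|X_t-X\|_F\le2^{-t}+3.4\,\delta\sigma$, as claimed. ∎

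## 6 Outlook

For constant $\xi$ and $k\lesssim1+s_1/s_2$, the bound (4.1) matches the number of degrees of freedom up to the logarithm. Outside this range we have not proved that it is optimal among efficient uniform methods.

Our argument also uses that each measurement matrix is isotropic and subexponential. This excludes convolution with a channel that is sparse in the standard basis, where one factor of each measurement is a deterministic Fourier vector. It would be interesting to know how far the moment assumption can be weakened, and whether the convex programs in Algorithm 2.4 can be replaced by a step as cheap as Algorithm 2.3.

## Appendix A: Proof of Lemma 5.3

Let $\mathcal N$ be as in Definition 5.1. For $\|Z\|\le1$, the moment assumption and the inequality $q!\ge(q/e)^q$ give
$$\mathbb E\exp\Big(\frac{|f_\ell(Z)|}{2eK}\Big)\le\sum_{q\ge0}2^{-q}=2.\tag{A.1}$$

**Proof of (5.2).** Fix $Z\in\mathcal N$ and a set $I$ of size $p$. By independence, (A.1), and Markov's inequality,
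$$\mathbb P\Big(\sum_{\ell\in I}|f_\ell(Z)|>\frac{p\tau}2\Big)\le2^pe^{-p\tau/(4eK)}=2^p\Big(\frac{em}p\Big)^{-5p}.$$
There are at most $e^p(em/p)^p$ pairs $(Z,I)$. The probability that this event occurs for one of them is at most $(2e^{-3})^p\le e^{-D}/2$.

Otherwise the seminorm $\Phi(Z)=\max_{|I|\le p}\sum_{\ell\in I}|f_\ell(Z)|$ satisfies
$$\sup_{\mathcal S}\Phi\le\frac{p\tau}2+\frac12\sup_{\mathcal S}\Phi.$$
The supremum is finite, so (5.2) follows. In particular, for every $Z\in\mathcal S$, fewer than $p$ indices satisfy $\tilde f_\ell(Z)\ne f_\ell(Z)$.

**Proof of (5.3) on the net.** Write
$$\Delta(Z,Y)=\frac1m\sum_\ell\tilde f_\ell(Z)\overline{\tilde f_\ell(Y)}-\langle Z,Y\rangle.$$
Fix $Z,Y\in\mathcal N$. The variables $\tilde f_\ell(Z)\overline{\tilde f_\ell(Y)}$ are independent and bounded by $\tau^2$. Their second absolute moments are at most $(4K)^4$. We apply Bernstein's inequality to their real and imaginary parts. With probability at least $1-4e^{-6D}$, their average is within
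$$C\big(K^2\sqrt{D/m}+\tau^2D/m\big)$$
of its expectation. A union bound over $\mathcal N\times\mathcal N$ has failure probability at most $4e^{-4D}\le e^{-D}/2$.

By polarization, $\mathbb Ef_\ell(Z)\overline{f_\ell(Y)}=\langle Z,Y\rangle$. By Hölder's inequality and (A.1), truncation changes this expectation by at most
$$(4K)^2\,\mathbb P\big(\max\{|f_\ell(Z)|,|f_\ell(Y)|\}>\tau\big)^{1/2}\le32K^2e^{-\tau/(4eK)}\le32K^2\frac pm.$$
Since $D\le p$ and $K\le\tau$, we conclude that
$$a_0:=\max_{\mathcal N\times\mathcal N}|\Delta|\le C\Big(K^2\sqrt{\frac Dm}+\frac{p\tau^2}m\Big).$$

**Extension to $\mathcal S$.** The maps $\tilde f_\ell$ are not linear, but linearity fails at only a few indices. Write $Z\in\mathcal S$ as $Z_0+\frac14Z_1+\frac14Z_2$ with $Z_0\in\mathcal N$ and $Z_1,Z_2\in\mathcal S$. By the first part of the proof, the identity
$$\tilde f_\ell(Z)=\tilde f_\ell(Z_0)+\tfrac14\tilde f_\ell(Z_1)+\tfrac14\tilde f_\ell(Z_2)$$
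fails for at most $4p$ indices. At these indices its two sides differ by at most $3\tau$. Hence, for every $Y\in\mathcal S$,
$$|\Delta(Z,Y)|\le|\Delta(Z_0,Y)|+\tfrac14|\Delta(Z_1,Y)|+\tfrac14|\Delta(Z_2,Y)|+\frac{12p\tau^2}m.$$
The same estimate holds in the second argument.

Put $a_1=\sup_{\mathcal S\times\mathcal N}|\Delta|$ and $a_2=\sup_{\mathcal S\times\mathcal S}|\Delta|$. Both are finite, and
$$a_j\le a_{j-1}+\tfrac12a_j+\frac{12p\tau^2}m\qquad(j=1,2).$$
Therefore $a_2\le4a_0+72p\tau^2/m$, which proves (5.3). The two failure probabilities add up to at most $e^{-D}$. ∎
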